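# PB-GRPO: Horizon-Free Optimization of Length-Corrected Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

TIC-GRPO is a critic-free method for fine-tuning language models that optimizes the reward divided by the response length. Its known guarantees deteriorate polynomially with the maximum length $T$. We ask what the horizon actually costs once the reward is divided by the length. Assuming only bounded rewards and a Lipschitz score, we show that the worst-case curvature of this objective grows like $2\log\log T$, and we determine its order for every other length weighting.

TIC-GRPO does not benefit from this small curvature. With $N$ groups of $G$ responses and vocabulary $\mathcal V$, its average squared gradient can be $\Omega(\sqrt{T\log|\mathcal V|/(NG)})$. We propose Position-wise Baseline GRPO (PB-GRPO), whose worst-case rate as $N\to\infty$ is
$$\Theta\Big(\sqrt{(\log|\mathcal V|+\log\log T)/(NG)}\Big).$$
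The upper bound is non-asymptotic, has no error floor, and allows each group to be reused any number of times. It also holds with $\log\log N$ in place of $\log\log T$, so it is uniform in the horizon.

## 1 Introduction

Group Relative Policy Optimization (GRPO; Shao et al., 2024) divides the contribution of each response by its length. The paper that introduced TIC-GRPO (Anonymous) treats this division as part of the reward. It normalizes $r(s)/|s|$ within each group, and its proofs concern the objective $\mathbb E[r(s)/|s|]$. For rewards bounded by $R$ and an $L$-Lipschitz score, its Lemma C.1 bounds the curvature by $RL(2T\log|\mathcal V|+1)$. Its convergence bound is $\mathcal O(\log|\mathcal V|/\sqrt N)+\mathcal O(G^{-1/2})$, with powers of $T$ hidden in the constants.

The squared score of a response of fixed length $t$ is of order $t$, so one might expect division by the length to cancel the horizon. However, a language model chooses its own length, and it can stop just when its score is unusually large. We determine how much this freedom costs.

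**Contributions**

- We show that the worst-case curvature is $(2+o(1))RL\log\log T$, for every vocabulary with at least three tokens. We also give a formula, up to absolute constants, for arbitrary length weights (Theorem 3.1).
- We prove that TIC-GRPO nevertheless loses a factor $\sqrt T$ in its rate (Theorem 5.1). The cause is its group-mean baseline.
- We prove a horizon-free rate for PB-GRPO, in which the vocabulary and horizon terms add rather than multiply (Theorem 5.2).
- We show that both terms are necessary for this algorithm (Theorem 5.3).

**Related Work** The closest bound is in the latest version of TIC-GRPO (Pang et al., 2026). That version uses the fixed denominator $T$, omits the standard deviation, and draws fresh responses at every inner step. For a fixed vocabulary its bound is at best $\mathcal O(T/\sqrt{NG}+T/N)$, also when applied to the reward $r(s)/|s|$. Our theorem gives this order for a fixed denominator while reusing the responses, and removes the factor $T$ for a per-response denominator. He et al. (2026) treat asynchronous training, again with the denominator $T$. Liu et al. (2025) and Schwab (2026) study how length normalization changes the direction of the update. We take the length-corrected objective as given.

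The iterated logarithm comes from sequential analysis. Ban et al. (2016) proved that optimally stopping $S_t^2/t$, for a random walk $S_t$ with horizon $T$, has value $2\log\log T+\mathcal O(\log\log\log T)$. Theorem 3.1(a) carries this phenomenon and its constant over to policy curvature. Shin et al. (2019) obtain related bounds for stopped sample means, and the geometric blocks in our proofs are classical in that literature.

Time-dependent baselines (Peters & Schaal, 2008) and leave-one-out baselines (Kool et al., 2019) are also established ideas. Li et al. (2026) observe that group means handle heterogeneous responses poorly, and propose a variance-minimizing token baseline. Our contribution is the convergence rate and the accompanying lower bounds.

## 2 Preliminaries: Length-Corrected Rewards and TIC-GRPO

### 2.1 Setup

Fix a prompt and a vocabulary with $|\mathcal V|\ge3$. A policy $\pi_\theta$, $\theta\in\mathbb R^l$, emits tokens $a_t$ given the prefix $s_{t-1}$, until it emits the stop token or reaches length $T$. The set of tokens with positive probability at each prefix does not depend on $\theta$. Write $\mathbb P_\theta(s)$ for the probability of a response $s$.

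Fix an integer $1\le m\le T$ and define
$$\tau=\max\{|s|,m\},\qquad J(\theta)=\mathbb E_\theta[r(s)/\tau].$$
The case $m=1$ is the length-corrected objective. The case $m=T$ is the ordinary expected reward divided by $T$.

Let $g_t=\nabla\log\pi_\theta(a_t\mid s_{t-1})$, with $g_t=0$ for $t>|s|$. Then $M_t=g_1+\dots+g_t$ is a martingale under $\mathbb P_\theta$. With $M=M_\tau=\nabla\log\mathbb P_\theta(s)$, we have $\nabla J=\mathbb E_\theta[rM/\tau]$.

We use the two assumptions of the TIC-GRPO analysis throughout.

**Assumption 2.1 (Lipschitz Score).** For every prefix and supported token, $\theta\mapsto\nabla\log\pi_\theta(a\mid s_{t-1})$ is $L$-Lipschitz.

**Assumption 2.2 (Bounded Reward).** $|r(s)|\le R$ for every response.

**Notation.** Put $v=\log|\mathcal V|$ and $\ell(x)=\log(e+\log x)$ for $x\ge1$. For a random vector, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend at most on the clipping threshold $\epsilon\in(0,1]$.

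### 2.2 Review of TIC-GRPO

At outer step $n$, draw $G\ge2$ independent responses from $\theta_{\rm old}=\theta_{n,0}$. Let $\mu$ and $\sigma$ be the empirical mean and standard deviation of the values $r_i/\tau_i$. For a smoothing constant $\delta\in(0,1]$, define
$$A_i=\frac{r_i/\tau_i-\mu}{\sigma+\delta},\qquad \rho_i(\theta)=\frac{\mathbb P_\theta(s^{(i)})}{\mathbb P_{\theta_{\rm old}}(s^{(i)})},\qquad \varphi(\rho)=\rho\,\mathbf 1\{\rho\le1+\epsilon\}.$$
Differentiating the surrogate $\frac1G\sum_i\min\{\rho_i,1+\epsilon\}A_i$ gives the direction
$$\hat g(\theta)=\frac1G\sum_{i=1}^G\varphi(\rho_i(\theta))\,A_i\,M^{(i)}(\theta).\tag{1}$$
The same group is used for $K$ updates:
$$\theta_{n,k+1}=\theta_{n,k}+\eta\,\hat g(\theta_{n,k})\quad(0\le k<K),\qquad\theta_{n+1,0}=\theta_{n,K}.\tag{2}$$

## 3 A Decomposition of the Curvature

For a weight $w:\{1,\dots,T\}\to[0,\infty)$, let $J_w=\mathbb E_\theta[w(\tau)r]$. Its gradient is locally Lipschitz, and for almost every $\theta$,
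$$\nabla^2J_w=\mathbb E_\theta\big[w(\tau)\,r\,\nabla^2\log\mathbb P_\theta\big]+\mathbb E_\theta\big[w(\tau)\,r\,MM^\top\big].\tag{3}$$
Since $\|\nabla^2\log\mathbb P_\theta\|\le L\tau$, the first term has norm at most $RL$ when $w(t)=1/t$. All dependence on the horizon then comes from the second term.

**Theorem 3.1 (Worst-Case Curvature).** *Take suprema over all dimensions, policies and rewards satisfying Assumptions 2.1 and 2.2.*

*(a) With $\ell=\ell(T/m)$,*
$$\sup\operatorname{Lip}(\nabla J)=RL\big(2\ell+\mathcal O(\log(2\ell))\big).$$

*(b) Let $m=1$. Let $\beta_1\ge\beta_2\ge\cdots$ be the maxima of $t\,w(t)$ over the nonempty dyadic blocks $\{t\le T:2^j\le t<2^{j+1}\}$, sorted in decreasing order. Then*
$$\sup\operatorname{Lip}(\nabla J_w)\asymp RL\max_k\beta_k\log(1+k).$$

*All implied constants are absolute.*

For $w(t)=t^{-\alpha}$ with fixed $\alpha$, the order in $T$ is $T^{1-\alpha}$ if $\alpha<1$, $\log\log T$ if $\alpha=1$, and $1$ if $\alpha>1$. GRPO's normalization is therefore the critical one.

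Multiplying this curvature by the gradient variance would give the product $v\ell$ in the convergence rate. The following expansion replaces the product by a sum. It controls the remainder by a single matrix of small trace, which does not depend on the step.

**Lemma 3.2.** *Let $H\ge m$ and $F=\mathbb E_\theta[\mathbf 1\{\tau\le H\}MM^\top/\tau]$. Then $\operatorname{tr}F\lesssim L\big(v+\ell(\min\{T,H\}/m)\big)$, and for every $\Delta$,*
$$\big|J(\theta+\Delta)-J(\theta)-\nabla J(\theta)^\top\Delta\big|\lesssim R\big(\Delta^\top F\Delta+L\|\Delta\|^2+1/H\big).$$

## 4 Position-wise Baseline GRPO (PB-GRPO)

In Eq. 1, the mean $\mu$ multiplies the score of response $i$ without a factor $1/\tau_i$. Short successful responses can make $\mu$ of order one, while a long failed response has a score of order $\sqrt T$.

### 4.1 Modifications

**Position-wise Baseline.** At position $t$, raise every length in the leave-one-out mean to at least $t$:
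$$b_{i,t}=\frac1{G-1}\sum_{j\ne i}\frac{r_j}{\max\{\tau_j,t\}}.$$

**Frozen Baseline Term.** Evaluate the baseline's contribution once per group, at the old policy:
$$\bar b=\frac1G\sum_{i=1}^G\sum_t b_{i,t}\,g^{(i)}_t(\theta_{\rm old}).$$
The ratio of a long response can degenerate after a very small step. Its reward term is small in any case, but its baseline term need not be, so we do not reweight the latter.

We also omit the division by $\sigma+\delta$, as in Liu et al. (2025).

### 4.2 Rules for PB-GRPO

PB-GRPO runs Eq. 2 with
$$\hat g(\theta)=\frac1G\sum_{i=1}^G\varphi(\rho_i(\theta))\,\frac{r_i}{\tau_i}\,M^{(i)}(\theta)-\bar b.\tag{4}$$
It keeps the trajectory-level ratio and upper-only clipping, and it needs no critic. At the first inner step, token $t$ of response $i$ has advantage $r_i/\tau_i-b_{i,t}$. If all $\tau_i$ are equal, this is the usual leave-one-out advantage.

## 5 Convergence Results

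We measure stationarity over all inner iterates:
$$\mathcal E_N(\eta)=\frac1{NK}\sum_{n=1}^N\sum_{k=0}^{K-1}\mathbb E\|\nabla J(\theta_{n,k})\|^2.$$
An *instance* consists of a policy, a reward and an initial parameter.

### 5.1 Results of TIC-GRPO

**Theorem 5.1 (Lower Bound for TIC-GRPO).** *Let $R=L=m=1$ and $T\ge6$. There is an instance on which, for all $G,K,\epsilon,\delta$, TIC-GRPO satisfies*
$$\liminf_{N\to\infty}\ \sqrt N\inf_{0<\eta\le1}\mathcal E_N(\eta)\gtrsim\sqrt{\frac{T\log|\mathcal V|}{G}}.$$

In this instance rewards are binary, correct responses are short, and incorrect responses run to the length limit. The expected first update is a positive multiple of $\nabla J$, so the loss is caused by noise.

### 5.2 Results of PB-GRPO

**Theorem 5.2 (Convergence of PB-GRPO).** *Let $D=\log|\mathcal V|+\ell(\min\{T/m,N\})$ and $h=K\eta RL$. There is $c_0>0$, depending only on $\epsilon$, such that for all $N,K\ge1$, $G\ge2$ and $0<h\le c_0/D^2$, and every initialization,*
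$$\mathcal E_N(\eta)\lesssim\frac{R^2L}{m}\Big(\frac1{hN}+\frac{hD}{G}\Big).$$
*In particular, $h=\min\{c_0/D^2,\sqrt{G/(ND)}\}$ gives*
$$\mathcal E_N(\eta)\lesssim\frac{R^2L}{m}\bigg(\sqrt{\frac{D}{NG}}+\frac{D^2}{N}\bigg).$$

Since $D\le\log|\mathcal V|+\ell(N)$, the bound tends to zero uniformly in $T$, even for $G=2$. For $m=T$, multiplying by $T^2$ gives the leading term $R^2LT\sqrt{\log|\mathcal V|/(NG)}$ for the ordinary expected reward.

The proof also applies when $\bar b=0$, and when $\varphi(\rho)$ is replaced by $\min\{\rho,1+\epsilon\}$ or by $1$. In the worst case, therefore, TIC-GRPO's group normalization is much worse than using no baseline.

**Theorem 5.3 (Tightness).** *Let $R=L=m=1$ and $T\ge6$. There is an instance on which, for all $G,K,\epsilon$, PB-GRPO satisfies*
$$\liminf_{N\to\infty}\ \sqrt N\inf_{0<\eta\le1}\mathcal E_N(\eta)\gtrsim\sqrt{\frac{\log|\mathcal V|+\ell(T)}{G}}.$$

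Theorems 5.1 and 5.3 concern these two algorithms, constant step sizes and the averaged criterion $\mathcal E_N$. They are not lower bounds for all algorithms. Also, when $m<T$, a stationary point of $J$ need not be stationary for the ordinary expected reward. All proofs are in Appendix A.

## References

Anonymous. TIC-GRPO: Provable and efficient optimization for reinforcement learning from human feedback. Manuscript under double-blind review.

A. Ban, Y. Azar, and Y. Mansour. When should an expert make a prediction? arXiv:1605.07483, 2016.

D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

Q. He, R. Jin, J. Luo, S. Zou, and Y. Liang. Asynchronous LLM post-training: Group-mass capping and convergence analysis. arXiv:2610.01896, 2026.

W. Kool, H. van Hoof, and M. Welling. Buy 4 REINFORCE samples, get a baseline for free! ICLR Workshop, 2019.

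Y. Li et al. The optimal token baseline: Variance reduction for long-horizon LLM-RL. arXiv:2602.07078, 2026.

Z. Liu et al. Understanding R1-Zero-like training: A critical perspective. arXiv:2503.20783, 2025.

L. Pang, J. Luo, and R. Jin. TIC-GRPO: Provable and efficient optimization for reinforcement learning from human feedback. arXiv:2508.02833, revised version, 2026.

J. Peters and S. Schaal. Reinforcement learning of motor skills with policy gradients. *Neural Networks*, 21(4), 2008.

L. D. Schwab. Ascent conditions for length-normalized single-rollout policy updates. arXiv:2610.14670, 2026.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

J. Shin, A. Ramdas, and A. Rinaldo. On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746, 2019.

## A Theoretical Analysis and Proofs

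Replacing $\theta$ by $\sqrt L\,\theta$ and $r$ by $r/R$, we assume $R=L=1$. Thus $h=K\eta$. The letter $u$ denotes a deterministic unit vector.

### A.1 Proof Sketch

A Lipschitz score is sub-Gaussian in every direction. The possible lengths fall into about $\log(T/m)$ geometric blocks, and a union bound over these blocks costs $\log\log(T/m)$. Responses longer than $mN$ contribute little, which removes $T$ altogether. We handle reuse by a bound that holds for all displacements simultaneously, so no independence between the inner iterates and the group is needed. The lower bounds combine a coordinate that requires large steps with coordinates that fluctuate around a maximum.

### A.2 Auxiliary Lemmas

We use two standard facts.

- For martingale differences $d_k$ in a Euclidean space, $\|\sum_kd_k\|_4^2\le9\sum_k\|d_k\|_4^2$. This follows from the square-function inequality of Burkholder (1988) and Minkowski's inequality.
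- For a sum $S_n$ of $n$ independent fair signs, $\mathbb P(S_n\ge z\sqrt n)\ge\bar\Phi(z)-n^{-1/2}$, where $\bar\Phi$ is the standard Gaussian tail. This follows from the Berry–Esseen theorem.

**Lemma A.1.** *Under $\mathbb P_\theta$, we have $\|u^\top g_t\|_4\lesssim1$ and $\|g_t\|_4^2\lesssim v$. For all real $n\ge1$ and $x\ge0$,*
$$\mathbb P\Big(\max_{t\le n}(u^\top M_t)^2\ge2nx\Big)\le2e^{-x},\tag{5}$$
$$\mathbb P\Big(\max_{t\le n}\|M_t\|^2\ge32n(v+x)\Big)\le2e^{-x}.\tag{6}$$

**Lemma A.2.** *For $H\ge m$,*
$$\|\mathbf 1\{\tau\ge H\}\,u^\top M/\tau\|_4^2\lesssim1/H,\qquad\|\mathbf 1\{\tau\ge H\}\,M/\tau\|_4^2\lesssim v/H.$$
*Moreover, $Y=\mathbf 1\{\tau\le H\}\|M\|^2/\tau$ satisfies $\mathbb E\exp(Y/(CD_H))\le2$, where $D_H=v+\ell(\min\{T,H\}/m)$.*

**Lemma A.3 (Monitored Walk).** *Let $q\ge2$, and let $m\le n_0<\dots<n_k<T$ be integers with $n_j\ge qn_{j-1}$. Let $z>0$ satisfy $z^2(1-1/q)>1$. Consider the policy with $\theta\in\mathbb R$ that emits signs $\pm1$ with probabilities $e^{\pm\theta}/(2\cosh\theta)$, and let $S_n$ be their sum. At the first $j\ge1$ with $S_{n_j}^2\ge z^2(1-1/q)n_j$, it emits the stop token and receives reward $1$. If there is no such $j\le k$, it stops after $n_k$ signs with reward $0$.*

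*This policy has a $1$-Lipschitz score, $J_w$ is even and analytic, and*
$$J_w''(0)\ge\big(z^2(1-1/q)-1\big)\Big(1-e^{-k(\bar\Phi(z)-n_0^{-1/2})}\Big)\min_j n_j\,w(n_j+1).$$

**Lemma A.4.** *For PB-GRPO, given $\theta_{\rm old}$, the noise $\xi=\hat g(\theta_{\rm old})-\nabla J(\theta_{\rm old})$ satisfies*
$$\mathbb E\xi=0,\qquad\mathbb E(u^\top\xi)^2\lesssim\frac1{mG},\qquad\|\xi\|_4^2\lesssim\frac v{mG}.$$

### A.3 Complete Proofs

#### A.3.1 The Proof of Lemma A.1

*Proof.* Assumption 2.1 gives
$$\pi_{\theta+\Delta}(a_t\mid s_{t-1})\ge\pi_\theta(a_t\mid s_{t-1})\exp\big(\Delta^\top g_t-\|\Delta\|^2/2\big).$$
Summing over $a_t$ yields
$$\mathbb E[\exp(\Delta^\top g_t)\mid s_{t-1}]\le\exp(\|\Delta\|^2/2).\tag{7}$$
This bounds $\|u^\top g_t\|_4$. It also shows that $\exp(\lambda u^\top M_t-\lambda^2t/2)$ is a supermartingale. Ville's maximal inequality with $\lambda=\pm\sqrt{2x/n}$ proves Eq. 5.

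Taking $\Delta=g_t$ in the first inequality gives $\|g_t\|^2\le2\log(1/\pi_\theta(a_t\mid s_{t-1}))$, a bound also used in the TIC-GRPO analysis. Any distribution $P$ on at most $k$ points satisfies $P(\log(1/P)>\log k+x)\le e^{-x}$. Applied to one token, this gives $\|g_t\|_4^2\lesssim v$.

For Eq. 6 we may assume that $n$ is an integer. Put $b=32n(v+x)$. There are at most $|\mathcal V|^n$ padded prefixes at time $n$. Hence, with probability at least $1-e^{-x}$,
$$\sum_{t\le n}\|g_t\|^2\le2(nv+x)\le b/2.$$
Let $\zeta$ be the first time that $\|M_t\|^2\ge b$, and let $U=\sum_{t\le n\wedge\zeta}M_{t-1}^\top g_t$. By Eq. 7, $\mathbb Ee^{\lambda U}\le e^{\lambda^2nb/2}$. Therefore $\mathbb P(U\ge b/4)\le e^{-b/(32n)}\le e^{-x}$. On $\{\zeta\le n\}$ we have
$$b\le\|M_\zeta\|^2\le\sum_{t\le n}\|g_t\|^2+2U,$$
so one of the two exceptional events occurs. □

#### A.3.2 The Proof of Lemma A.2

*Proof.* By Lemma A.1, on the block $2^jH\le\tau<2^{j+1}H$ the two variables have $L^4$ norms at most $C(2^jH)^{-1/2}$ and $C\sqrt v\,(2^jH)^{-1/2}$. Sum these bounds over $j\ge0$.

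Next, the interval $[m,\min\{T,H\}]$ meets at most $2e^{D_H-v}$ blocks $[2^jm,2^{j+1}m)$. Eq. 6 and a union bound give $\mathbb P(Y\ge64(D_H+x))\le4e^{-x}$. Since $D_H\ge1$, the exponential moment follows. □

#### A.3.3 The Proof of Lemma A.3

*Proof.* The score of a sign has derivative $-\operatorname{sech}^2\theta$, and evenness follows by flipping all signs. A response with $n$ signs has probability $e^{\theta S_n}/(2\cosh\theta)^n$. Its second derivative at zero is $(S_n^2-n)\mathbb P_0(s)$. On rewarded responses, $S_n^2-n\ge(z^2(1-1/q)-1)n$.

It remains to bound the probability of a reward at $\theta=0$. Between checkpoints $j-1$ and $j$ there are $n'\ge\max\{n_0,(1-1/q)n_j\}$ new signs. Given the past, with probability at least $\bar\Phi(z)-n_0^{-1/2}$, their sum has size at least $z\sqrt{n'}$ and does not oppose the sign of $S_{n_{j-1}}$. In that case the walk is rewarded at checkpoint $j$. Multiplying the $k$ conditional failure probabilities completes the proof. □

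#### A.3.4 The Proof of Lemma A.4

*Proof.* Write
$$\xi=\frac1G\sum_i\big(r_iM^{(i)}/\tau_i-\nabla J\big)-\bar b.$$
The first sum has independent centered terms. Burkholder's inequality and Lemma A.2 with $H=m$ give the required bounds for it.

Split $\bar b=\bar b^{<}+\bar b^{>}$ according to whether $j<i$ or $j>i$ in the definition of $b_{i,t}$. Reveal responses $1,\dots,G$ in order, one token at a time. Then $\bar b^{<}$ is a sum of martingale differences, and the predictable coefficient of $g_t^{(i)}$ has size at most $1/(G\max\{t,m\})$. The same holds for $\bar b^{>}$ when the responses are revealed in the opposite order. Since $\sum_{t\ge1}\max\{t,m\}^{-2}\le2/m$, Burkholder's inequality and Lemma A.1 finish the proof. □

#### A.3.5 The Proof of Theorem 3.1

*Proof.* The Lipschitz constant of $\nabla J_w$ is the essential supremum of $\|\nabla^2J_w\|$. By Eq. 3,
$$|u^\top\nabla^2J_w\,u|\le\max_t t\,w(t)+\mathbb E[w(\tau)(u^\top M)^2].\tag{8}$$

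**Upper bound in (a).** Put $q=1+1/\ell$. Cover $[m,T]$ by $k\le1+2\ell\log(T/m)\le2\ell e^\ell$ blocks $[mq^j,mq^{j+1})$. Eq. 5 gives $\mathbb P((u^\top M)^2/\tau\ge2qx)\le2ke^{-x}$. Integrating,
$$\mathbb E[(u^\top M)^2/\tau]\le2q(1+\log(2k))=2\ell+\mathcal O(\log(2\ell)).$$
The same argument, using only the blocks that meet $[m,H]$, shows that
$$\operatorname{Lip}\big(\nabla\mathbb E_\theta[\mathbf 1\{\tau\le H\}r/\tau]\big)\lesssim\ell(\min\{T,H\}/m).\tag{9}$$

**Lower bound in (a).** The claim is trivial for bounded $\ell$. For large $\ell$, apply Lemma A.3 with
$$q=\lceil\ell\rceil,\qquad n_j=m\lceil e^{4\ell}\rceil q^j,\qquad k=\lceil e^\ell/\ell\rceil,\qquad z^2=2\ell-6\log\ell.\tag{10}$$
Here $\log(n_k/m)=o(e^\ell)$ while $\log(T/m)=e^\ell-e$, so $n_k+2\le T$. Also $\bar\Phi(z)\gtrsim\ell^{5/2}e^{-\ell}$, so $k(\bar\Phi(z)-n_0^{-1/2})\ge\ell$. Hence $J''(0)\ge2\ell-\mathcal O(\log\ell)$.

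**Upper bound in (b).** Put $B=\max_k\beta_k\log(1+k)$, which we may assume is positive. Applying Eq. 5 to each block gives, for $x\ge2$,
$$\mathbb P\big(w(\tau)(u^\top M)^2\ge4Bx\big)\le2\sum_{k\ge1}(1+k)^{-x}\lesssim2^{-x}.$$
Thus the right side of Eq. 8 is at most $CB$.

**Lower bound in (b).** Let $k$ exceed a large absolute constant. Choose a maximizer of $t\,w(t)$ in each of the $k$ highest-ranked blocks, and order these lengths increasingly. Discard the first $\lceil k/2\rceil$, then discard every second remaining length, and subtract one from those left.

This gives at least $k/5+1$ checkpoints with $n_j\ge2n_{j-1}$, $n_0\ge2^{k/2}-1$ and $n_jw(n_j+1)\ge\beta_k/2$. Lemma A.3 with $q=2$ and $z^2=\log k$ gives $J_w''(0)\gtrsim\beta_k\log k$.

For bounded $k$, it suffices to attain curvature $c\,t\,w(t)$ for each $t$. If $t\ge3$, emit $n=t-1$ signs as in Lemma A.3, stop, and give reward $\mathbf 1\{S_n^2>n\}$. Then $J_w''(0)=w(t)\,\mathbb E(S_n^2-n)_+$. This expectation is positive for every $n\ge2$, and is of order $n$ by the central limit theorem. If $t\le2$, let the first token select a fixed response of length $t$ and reward $1$ with probability $\frac12+\frac18\cos\theta$, and a response of reward $0$ otherwise. □

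#### A.3.6 The Proof of Lemma 3.2

*Proof.* We have $\operatorname{tr}F=\mathbb EY\lesssim D_H$ by Lemma A.2. Let $\Delta\ne0$, $\rho=\mathbb P_{\theta+\Delta}/\mathbb P_\theta$ and $a=\Delta^\top M(\theta)$. The remainder equals
$$\mathbb E_\theta[(\rho-1-a)\,r/\tau].$$
By Lemma A.2, responses with $\tau>H$ contribute at most $2/H+C\|\Delta\|/\sqrt H\lesssim1/H+\|\Delta\|^2$.

For the other responses, write $\psi=\log\rho=a+a'$, where $|a'|\le\tau\|\Delta\|^2/2$. If $\psi\le1$, then
$$0\le e^\psi-1-\psi\le\min\{\psi^2,|\psi|\}\le4a^2+2|a'|.$$
The last step follows by considering which of $|a|$ and $|a'|$ is larger. If $\psi>1$, then $0\le e^\psi-1-\psi\le\rho$. Consequently,
$$|\rho-1-a|\le4a^2+3|a'|+\rho\,\mathbf 1\{\psi>1\}.$$
The first two terms contribute at most $4\Delta^\top F\Delta+\frac32\|\Delta\|^2$.

The last term contributes at most $\mathbb E_{\theta+\Delta}[\mathbf 1\{\psi>1\}/\tau]$. The part with $\tau\|\Delta\|^2>1$ is at most $\|\Delta\|^2$. For the rest, expand at $\theta+\Delta$:
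$$\psi\le\Delta^\top M(\theta+\Delta)+\tau\|\Delta\|^2/2.$$
If $\psi>1$ and $2^{-j-1}<\tau\|\Delta\|^2\le2^{-j}$ with $j\ge0$, then $\Delta^\top M(\theta+\Delta)>1/2$. By Eq. 5 under $\mathbb P_{\theta+\Delta}$, this event has probability at most $2e^{-2^j/8}$. These events contribute at most
$$\|\Delta\|^2\sum_{j\ge0}2^{j+2}e^{-2^j/8}\lesssim\|\Delta\|^2.\qquad\square$$

#### A.3.7 The Proof of Theorem 5.2

*Proof.* Set $H=mN$, so that $D=D_H\ge1$, and take $c_0\le1$. Condition on $\theta_0=\theta_{n,0}$, and write
$$\gamma=\|\nabla J(\theta_0)\|,\qquad\nu=\frac1{mG},\qquad\hat g_0=\hat g(\theta_0),\qquad\Delta_k=\theta_{n,k}-\theta_0.$$

**Step 1: a bound for all displacements.** We have $0\le\varphi\le2$ and $|\varphi(\rho)-1|\lesssim\min\{1,|\log\rho|\}$. For one response with $M=M(\theta_0)$, and any $\Delta$,
$$\min\{1,|\log\rho(\theta_0+\Delta)|\}\le\|M\|\|\Delta\|+\min\{1,\tau\|\Delta\|^2\}\le(\|M\|+\sqrt\tau)\|\Delta\|.$$
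Together with $\|M(\theta_0+\Delta)-M\|\le\tau\|\Delta\|$, this gives
$$\frac{\|\varphi(\rho)M(\theta_0+\Delta)-M\|}{\tau}\lesssim(1+Y)\|\Delta\|+\mathbf 1\{\tau>H\}\frac{\|M\|}{\tau}.$$
The vector $\bar b$ is frozen, so for every realized group and every $\Delta$,
$$\|\hat g(\theta_0+\Delta)-\hat g_0\|\le Z\|\Delta\|+W,\tag{11}$$
where
$$Z=C\Big(1+\frac1G\sum_iY_i\Big),\qquad W=\frac CG\sum_i\mathbf 1\{\tau_i>H\}\frac{\|M^{(i)}\|}{\tau_i}.$$
Lemma A.2 and Jensen's inequality give $\mathbb Ee^{cZ/D}\lesssim1$ and $\|W\|_4^2\lesssim D/H$. For small $c_0$, it follows that $\|e^{hZ}\|_4\lesssim1$ and $\|Ze^{hZ}\|_4\lesssim D$.

**Step 2: the inner loop.** Eq. 11 gives
$$\|\Delta_{k+1}\|\le(1+\eta Z)\|\Delta_k\|+\eta(\|\hat g_0\|+W).$$
Hence $\|\Delta_k\|\le he^{hZ}(\|\hat g_0\|+W)$ for $k\le K$. Put $Q=\gamma^2+D\nu+D/H$. By Lemma A.4, $\big\|\|\hat g_0\|+W\big\|_4^2\lesssim Q$.

Write $\Delta_K=h(\hat g_0+\omega)$, so that $\|\omega\|\le Z\max_k\|\Delta_k\|+W$. The Cauchy–Schwarz inequality and $hD^2\le1$ give
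$$\mathbb E\|\Delta_k\|^2\lesssim h^2Q,\qquad\mathbb E\|\omega\|^2\lesssim h^2D^2Q+D/H\lesssim h\gamma^2+hD\nu+D/H.\tag{12}$$

**Step 3: ascent.** Let $F$ be the matrix of Lemma 3.2 at $\theta_0$. It is positive semidefinite and does not depend on the group. Diagonalizing it and applying Lemma A.4 gives
$$\mathbb E[\xi^\top(F+I)\xi]\lesssim\nu\operatorname{tr}F+v\nu\lesssim D\nu.$$
Also $\|F+I\|\lesssim D$. Lemma 3.2 and Eq. 12 now yield
$$\begin{aligned}\mathbb EJ(\theta_0+\Delta_K)-J(\theta_0)&\ge h\gamma^2-h\gamma\|\omega\|_2-Ch^2D\big(\gamma^2+\nu+\|\omega\|_2^2\big)-C/H\\&\ge\tfrac h2\gamma^2-Ch^2D(\gamma^2+\nu)-C/H\\&\ge\tfrac h4\gamma^2-C(h^2D\nu+1/H),\end{aligned}$$
provided $c_0$ is small. Sum over $n$ and use $|J|\le1/m$ and $H=mN$:
$$\frac1N\sum_{n=1}^N\mathbb E\|\nabla J(\theta_{n,0})\|^2\lesssim\frac1m\Big(\frac1{hN}+\frac{hD}G\Big).\tag{13}$$

**Step 4: the inner iterates.** Split $J$ according to whether $\tau\le H$. The first part has a $CD$-Lipschitz gradient by Eq. 9. The second has gradient norm at most $CH^{-1/2}$ everywhere, by Lemma A.2. Therefore, given $\theta_0$,
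$$\mathbb E\|\nabla J(\theta_{n,k})\|^2\lesssim\gamma^2+h^2D^2Q+1/H\lesssim\gamma^2+hD\nu+1/H.$$
Averaging over $n$ and $k$ and applying Eq. 13 proves the theorem. □

#### A.3.8 The Proof of Theorems 5.1 and 5.3

*Proof.* We construct one instance for each theorem and analyze them together.

**Step 1: the instances.** Let $d=\lfloor\log_2(|\mathcal V|-1)\rfloor\asymp v$ and $\theta=(x,y)\in\mathbb R^d\times\mathbb R$. Start at $\theta=0$. We use three kinds of non-stop tokens.

- A *phase token* takes two values, with probabilities $(4\pm\cos y)/8$.
- A *cube token* takes the value $a\in\{\pm1\}^d$ with probability $\prod_je^{a_jx_j}/(2\cosh x_j)$.
- An *answer token* is correct with probability $p=\frac12+\frac18(e^{-\|x\|^2/2}+\sin y)$, and incorrect otherwise.

All three have $1$-Lipschitz scores. For the answer token, this follows from $\frac14\le p\le\frac34$, $\|\nabla p\|^2\le\frac1{32}$ and $\|\nabla^2p\|\le\frac18$.

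*Instance I, for TIC-GRPO.* Emit a phase token, a cube token and an answer token. After a correct answer, emit the stop token and receive reward $1$. After an incorrect answer, emit cube tokens until length $T$ and receive reward $0$. Thus $J=p/4$.

*Instance II, for PB-GRPO.* First emit a fair coin. On heads, continue as in Instance I, so that a correct response has length $5$. On tails, run the monitored walk of Eq. 10, driven by the first coordinate of $x$, with its reward negated. If $\ell(T)$ is below the absolute threshold required for Eq. 10, tails instead stops with reward $0$.

In both instances,
$$J(x,y)=f(x)+a_0\sin y,\qquad a_0\in\{1/32,\,1/80\},$$
where $f$ is even and analytic and $|f|\le1$. The matrix $\Gamma=-\nabla^2f(0)$ satisfies $\Gamma\succeq a_0I$. In Instance II, Lemma A.3 with $w(t)=1/(t+1)$ also gives $\operatorname{tr}\Gamma\gtrsim v+\ell(T)$. Define
$$\Xi=Tv/G\ \text{ in Instance I},\qquad\Xi=(v+\ell(T))/G\ \text{ in Instance II}.$$

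**Step 2: drift and noise.** Let $\hat g_0=(\hat g_0^x,\hat g_0^y)$ be the first inner direction at $\theta=(x,y)$. We claim the following, with absolute constants.

1. $\mathbb E\hat g_0=\kappa(\theta)\nabla J(\theta)$ with $\kappa\asymp1$.
2. $|\hat g^y|\le2$ at every inner step, and $|\hat g_0^y|\le1$.
3. $\mathbb E(\hat g_0^y)^2\gtrsim1/G$ whenever $|\cos y|\le1/2$.
4. $\mathbb E[(\hat g_0^x)^\top\Gamma\hat g_0^x]\gtrsim\Xi$ whenever $\|x\|\le1$.

In Instance II, claim 1 holds with $\kappa=1$ by Lemma A.4. In Instance I, let $I_i$ indicate a correct answer, let $\bar I$ be the group mean, and put $U=\bar I(1-\bar I)$. Then
$$\sigma=\frac{\sqrt U}4,\qquad A_i=\frac{I_i-\bar I}{4(\sigma+\delta)},\qquad\mathbb E[M^{(i)}\mid I_1,\dots,I_G]=\frac{(I_i-p)\nabla p}{p(1-p)}.$$
Hence $\kappa=\mathbb E[U/(\sigma+\delta)]/(p(1-p))$. Claim 1 follows because $U/2\le U/(\sigma+\delta)\le2$ and $\mathbb EU=(1-1/G)p(1-p)\ge3/32$.

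For claim 2, the absolute $y$-scores of a response sum to at most $\frac13+\frac12$. In Instance I, $\frac1G\sum_i|A_i|\le1$. In Instance II, $|r_i/\tau_i|$ and $|b_{i,t}|$ are at most $1/5$. Finally, $\varphi\le2$, and $\varphi=1$ at the first step.

For claims 3 and 4, condition on all tokens except the phase and cube tokens. This fixes all rewards and lengths, and the remaining scores are independent and centered. A phase score has variance at least $\sin^2y/16$. A cube score has covariance at least $I/3$ when $\|x\|\le1$. It therefore suffices to bound their squared coefficients from below.

In Instance I, each incorrect response has one phase token and $T-2$ cube tokens, all with coefficient $A_i/G$. Moreover,
$$\mathbb E\Big[\frac1G\sum_i(1-I_i)A_i^2\Big]\gtrsim\mathbb E[(1-\bar I)\bar I^2]\ge(\mathbb EU)^2\gtrsim1.$$
In Instance II, the phase token and the first cube token have coefficients $(r_i/\tau_i-b_{i,t})/G$ with $t=2,3$. The baseline is independent of response $i$, so
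$$\mathbb E\big[\mathbf 1\{\text{heads}\}(r_i/\tau_i-b_{i,t})^2\big]\ge\tfrac12\operatorname{Var}(r_i/\tau_i\mid\text{heads})=p(1-p)/50.$$
Adding the conditional variances proves claims 3 and 4.

**Step 3: initial progress.** By claim 2, the first $1+\lfloor1/(2\eta)\rfloor$ iterates have $|y|\le1$. At these iterates $\|\nabla J\|\ge a_0\cos1$. Hence
$$\mathcal E_N(\eta)\gtrsim\min\{1,\,1/(hN)\}.\tag{14}$$

**Step 4: large steps.** Suppose $h\ge N^{-1/5}$ and $\eta\le1$. Let $y$ and $y'$ be the last coordinates of $\theta_{n,0}$ and $\theta_{n,1}$. Since $|y'-y|\le1$,
$$|\cos y|+|\cos y'|\ge|\sin(y'-y)|\ge|y'-y|/2.$$
Either $|\cos y|>1/2$ or claim 3 applies. In both cases $\mathbb E[\cos^2y+\cos^2y'\mid\theta_{n,0}]\gtrsim\eta^2/G$. Summing over $n<N$ gives
$$\sqrt N\,\mathcal E_N(\eta)\gtrsim N^{1/10}/(GK^3),$$
which tends to infinity.

**Step 5: small steps.** Suppose $h\le N^{-1/5}$. In this step, $\mathcal O(\cdot)$ may depend on the instance and on $G,K,\epsilon,\delta$, but not on $N$ or $\eta$.

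Choose $r_0\in(0,1]$ such that $-\nabla^2f(x)\succeq\Gamma/2$ for $\|x\|\le2r_0$. On this ball, $x^\top\nabla f(x)\le-a_0\|x\|^2/2$. Let $X_n$ be the $x$-component of $\theta_{n,0}$, and let $\zeta$ be the first $n$ with $\|X_n\|>r_0$.

Scores are bounded in both instances. Thus no ratio is clipped within a fixed small distance of $\theta_{n,0}$, and $\hat g$ is bounded and Lipschitz there. For large $N$, all inner displacements are therefore $\mathcal O(h)$, and
$$X_{n+1}=X_n+h\hat g_0^x+\mathcal O(h^2).$$
On $\{n<\zeta\}$, Taylor expansion and claim 1 give
$$\mathbb E\big[\|X_{n+1}\|^{10}-\|X_n\|^{10}\mid\theta_{n,0}\big]\le-ch\|X_n\|^{10}+\mathcal O(h^2\|X_n\|^8+h^{10})\le\mathcal O(h^6).$$
The last inequality follows by maximizing over $\|X_n\|$. Since $X_1=0$, summing up to $\zeta$ gives $r_0^{10}\,\mathbb P(\zeta\le N)\le\mathcal O(Nh^6)\to0$.

A second expansion on $\{n<\zeta\}$, using claims 1 and 4, gives
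$$\mathbb E[f(X_{n+1})-f(X_n)\mid\theta_{n,0}]\le Ch\|\nabla f(X_n)\|^2-ch^2\Xi+\mathcal O(h^3).$$
Here we used $\mathcal O(h^2)\|\nabla f\|\le h\|\nabla f\|^2+\mathcal O(h^3)$.

Sum this inequality over $n<\min\{\zeta,N+1\}$ and take expectations. The left side is at least $-2$, and the expected number of terms is at least $N/2$ for large $N$. On $\{n<\zeta\}$ we also have $\|\nabla J(\theta_{n,k})\|^2\ge\frac12\|\nabla f(X_n)\|^2-\mathcal O(h^2)$. It follows that, for large $N$ and uniformly in $h\le N^{-1/5}$,
$$\mathcal E_N(\eta)\ge ch\,\Xi-\frac C{hN}.\tag{15}$$

If $hN\le1$, Eq. 14 gives $\mathcal E_N(\eta)\gtrsim1$. Otherwise it gives $\mathcal E_N(\eta)\gtrsim1/(hN)$, and Eq. 15 then gives $\mathcal E_N(\eta)\gtrsim h\,\Xi$. The geometric mean of these two bounds is $\sqrt{\Xi/N}$. Together with Step 4, this proves
$$\liminf_{N\to\infty}\sqrt N\inf_{0<\eta\le1}\mathcal E_N(\eta)\gtrsim\sqrt\Xi$$
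in both instances. □
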